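# MINIMAX RESTORATION OF SMOOTH CONVEX BINARY IMAGES BY A MINIMUM CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N\times N$ binary image is observed with independent pixel flips of probability at most $p<1/2$. We study estimators which minimize the number of disagreements with the data plus a translation invariant ferromagnetic pair energy. They are computed by one minimum cut, and they include Ising MAP estimators and estimators penalized by a lattice Besov semi-norm. For convex images whose radius of curvature is at least a fixed multiple of $N$, we find the exact order of the maximal risk. The best tuned Besov penalty of index $0<\alpha<1$ has risk $N^{-1-\theta}$ with $\theta=\min\{\alpha/(2+\alpha),\,2/(7+3\alpha)\}$. The best constant coupling on a square window has risk $N^{-9/7}$. A coupling proportional to $1/\gcd(v)$, with range of order $N^{1/3}$, attains the minimax rate $N^{-4/3}$, and no coupling with range of smaller order does. On average over the position of the grid, couplings of this form are also rate minimax for boundaries of Hölder smoothness $1<\gamma\le2$, convex or not.

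## 1. Introduction

Götze and Zalesky (1996) measure the regularity of a binary image by its isoperimetric ratio and by its Besov norms. For a bounded isoperimetric ratio they show that linear averaging has risk $O(N^{-1}\log N)$, and that no estimator improves uniformly on $N^{-1}$, the relative size of the boundary. Their one example of a faster rate uses specific knowledge of the shape. This raises a question. *Can an estimator whose only prior information is a Besov semi-norm, or another measure of the size of the boundary, make far fewer errors than there are boundary pixels, when the boundary happens to be smooth?*

On binary images a Besov semi-norm in difference form is a long range Ising energy. The question therefore concerns the MAP estimator of Greig *et al.* (1989), which is computed exactly by a minimum cut. The general risk bounds for the related Potts and total variation estimators are proportional to the size of the boundary, up to logarithms; see Fan and Guan (2018) and Hütter and Rigollet (2016). Faster rates are known for axis-parallel rectangles (Chatterjee and Goswami 2019). We know of none for curved boundaries. Wavelet thresholding and nonlocal means also stop at $N^{-1}$ (Maleki *et al.* 2012). In related sampling models the optimal rate for twice differentiable boundaries is $N^{-4/3}$. It is attained, exactly or up to logarithms, by fitting polynomial curves, nets of sets or wedgelets (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995, Donoho 1999).

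In Section 2 we give an Ising prior whose MAP estimator attains this rate on smooth convex images, with no logarithmic loss. We also determine the range of interaction which is needed. In Section 3 we find the exact rates for Besov penalties and for square windows on the same class. Both are faster than $N^{-1}$ and neither is optimal. The obstruction is arithmetic: too much of the coupling lies on lattice lines of simple slope, which flattens the restored boundary in those directions. Section 4 contains the general bounds behind these results, and Section 5 the proofs.

Some of the ideas have precedents. Boykov and Kolmogorov (2003) used large neighborhoods to reduce the anisotropy of graph cuts. Our upper bound uses a calibration. Chan and Esedoḡlu (2005) used this device to show that total variation with $L^1$ fidelity preserves noiseless smooth sets, and Cabré (2020) and Pagliari (2020) developed it for nonlocal perimeters. The role of primitive vectors of length up to $N^{1/3}$ for convex lattice curves goes back to Jarník (1926). Lemma 5.2 is akin to the arguments used for testing sortedness (Ergün *et al.* 2000). The minimax lower bounds are lattice versions of the usual Assouad argument.

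## 2. Minimum cut estimators for images with regular boundaries

We work in pixel units. An image is a set $F\subset Q=\{0,\dots,N-1\}^2$ of black pixels; the rest of $\mathbb Z^2$ is white. We observe
$$Y=F\,\Delta\,\{z\in Q:\xi_z=1\},\qquad \mathbf P\{\xi_z=1\}=p_z\le p,$$
where the $\xi_z\in\{0,1\}$ are independent and $0<p<1/2$ is fixed. The risk of an estimator is
$$R(F,\widehat F)=N^{-2}\,\mathbf E\,|\widehat F\Delta F|.$$
Here $|\cdot|$ denotes cardinality for sets and Euclidean length for vectors. For $v\in\mathbb Z^2\setminus\{0\}$, let $\gcd(v)$ be the greatest common divisor of its coordinates. The letter $e$ always denotes a primitive vector, that is, one with $\gcd(e)=1$.

A *coupling* is an even summable function $w:\mathbb Z^2\to[0,\infty)$ with $w(0)=0$. It has *range* at most $m$ if $w(v)=0$ for $|v|>m$. Let $\widehat F_w$ be any minimizer over $B\subset Q$ of
$$|B\Delta Y|+P_w(B),\qquad P_w(B)=\sum_{y\in B}\ \sum_{z\in\mathbb Z^2\setminus B}w(y-z).\tag{2.1}$$
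This is a minimum cut problem on $N^2+2$ vertices (Greig *et al.* 1989). Our main example is
$$w_m(v)=\frac{\beta}{\gcd(v)}\quad\text{for }0<|v|\le m,\qquad w_m(v)=0\quad\text{otherwise},\tag{2.2}$$
where $\beta=144$ throughout. We have not tried to optimize this or any other constant.

**Definition 2.1.** A compact set $G\subset\mathbb R^2$ with $C^1$ boundary is *$r$-regular* if at each boundary point there are two tangent open discs of radius $r$, one inside $G$ and one outside. For $0<a\le1/10$, the class $\mathcal K_a$ consists of the images $G\cap\mathbb Z^2$ with $G\subset[0,N)^2$ convex and $aN$-regular. We write $\mathcal R(\widehat F)$ for the supremum of $R(F,\widehat F)$ over $F\in\mathcal K_a$ and all $p_z\le p$.

Positive constants $c,C,c_1,\dots$ may depend on $p$ and on the fixed parameters $a,\gamma,\Lambda,\alpha$. The statements of Sections 2 and 3 hold for all sufficiently large $N$.

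**Theorem 2.2.**

(i) *There are $c_1,c_2$ such that $\mathcal R(\widehat F_{w_m})\le C/(mN)$ whenever $c_1\sqrt{\log N}\le m\le c_2N^{1/3}$.*

(ii) *For $m\ge1$, every coupling of range at most $m$ satisfies $\mathcal R(\widehat F_w)\ge c/(mN)$.*

(iii) *Every estimator satisfies $\mathcal R(\widehat F)\ge cN^{-4/3}$.*

Thus the usual priors with four or eight neighbors cannot improve on $N^{-1}$. A range $m$ as in (i) gains exactly a factor $m$, and the minimax rate is reached at $m\asymp N^{1/3}$.

Without convexity, a smooth boundary which runs along a row of pixels can produce any pattern on that row. We exclude such coincidences by averaging over the position of the grid. For a Borel set $G\subset[0,N-1]^2$ put
$$\overline R(G,\widehat F)=\int_{[0,1)^2}R\big((G+\tau)\cap\mathbb Z^2,\widehat F\big)\,d\tau .$$
Let $1<\gamma\le2$ and $\Lambda\ge20$. The class $\mathcal H_\gamma$ consists of the sets $\{x:g(x/N)\ge0\}$, where $g:[0,1]^2\to\mathbb R$ satisfies
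$$\|g\|_{C^\gamma}\le\Lambda,\qquad |g|+|\nabla g|\ge1/\Lambda,\qquad g\le-1/\Lambda\ \text{ outside }[0.1,0.9]^2 .$$
The norm is the sum of $\sup|g|$, $\sup|\nabla g|$ and the $(\gamma-1)$-Hölder constant of $\nabla g$.

**Theorem 2.3.** *There are $c_1,c_2$ such that for $c_1\sqrt{\log N}\le m\le c_2N^{(\gamma-1)/(\gamma+1)}$,*
$$\sup_{G\in\mathcal H_\gamma}\overline R(G,\widehat F_{w_m})\le C/(mN).$$
*For the largest such $m$ this is $CN^{-2\gamma/(\gamma+1)}$. If $p_z\equiv p$, every estimator satisfies $\sup_{G\in\mathcal H_\gamma}\overline R(G,\widehat F)\ge cN^{-2\gamma/(\gamma+1)}$.*

The range can be chosen by ordinary cross-validation. Split $Q$ into $Q_1$ and $Q_2$ by independent fair coins. For $i=1,2$, replace the data on $Q_i$ by fresh fair coins and compute $\widehat F_{w_m}$ for all powers of two $8\le m\le N$. On $Q_i$, let $\widetilde F$ coincide with the candidate which has the fewest disagreements with $Y$ on $Q_i$.

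**Corollary 2.4.** *The estimator $\widetilde F$, which does not depend on $p,a,\gamma$ or $\Lambda$, satisfies*
$$\mathcal R(\widetilde F)\le CN^{-4/3},\qquad \sup_{G\in\mathcal H_\gamma}\overline R(G,\widetilde F)\le CN^{-2\gamma/(\gamma+1)}.$$

## 3. Besov semi-norms and square windows

Let $0<\alpha<1$, $s\ge1$ and $w(v)=|v|^{-2-\alpha}$. The indicator $f$ of an image $B$ satisfies
$$\sum_{v\ne0}|v|^{-2-\alpha}\sum_{z\in\mathbb Z^2}|f(z+v)-f(z)|^s=2P_w(B).$$
The left side is the lattice form of the $s$-th power of the Besov semi-norm with smoothness $\alpha/s$ and both integrability indices equal to $s$. Smoothness below $1/s$ is the range in which Götze and Zalesky (1996, Proposition 3.1) bound Besov norms by the isoperimetric ratio. The next result concerns this particular form of the semi-norm.

**Theorem 3.1.** *For the couplings $w(v)=\lambda|v|^{-2-\alpha}$, $0<\alpha<1$,*
$$\inf_{\lambda>0}\mathcal R(\widehat F_w)\asymp N^{-1-\theta},\qquad \theta=\min\Big\{\frac{\alpha}{2+\alpha},\ \frac{2}{7+3\alpha}\Big\}.$$

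So every Besov penalty of this form, properly tuned, improves on $N^{-1}$ over $\mathcal K_a$. The best index is $\alpha=(\sqrt{73}-5)/6\approx0.59$, which gives $\theta\approx0.228$. The square window used for linear averaging does better, but still falls short of (2.2).

**Theorem 3.2.** *For the couplings equal to $\lambda$ on $[-m,m]^2\setminus\{0\}$ and to zero elsewhere,*
$$\inf_{\lambda>0,\ m\in\mathbb N}\mathcal R(\widehat F_w)\asymp N^{-9/7}.$$

## 4. Bounds for general couplings

For a coupling $w$ define
$$\overline w(t)=\sup_{|v|\ge t}w(v),\qquad L_e=\sum_{k\ge1}w(ke)\,|ke| .$$
One may think of $L_e$ as the length of the flat facet which the penalty creates in direction $e$. Such a facet cuts an area of order $L_e^3/r$ from a disc of radius $r$. For the square window, $L_e$ is of order $\lambda m^2/|e|$. Division by the greatest common divisor in (2.2) makes $L_e\asymp m$ for all $|e|\le m$.

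**Theorem 4.1.** *There are constants $c_0,c,C$, depending only on $p$, with the following property. Suppose that $5\le m\le M$, $r>0$ and*
$$w\ge w_m,\qquad \int_0^\infty\overline w(t)\min\{1,t/r\}\,t\,dt\le c_0,\tag{4.1}$$
$$L_e\le\frac{c_0\,r}{M|e|}\ \text{ for }|e|\le M,\qquad L_e\le c_0|e|\ \text{ for }|e|>M.\tag{4.2}$$

(i) *If $G\subset[0,N)^2$ is convex and $r$-regular, then*
$$N^2R(G\cap\mathbb Z^2,\widehat F_w)\le C\Big(\frac Nm+\sum_{|e|\le M}\Big(\frac{L_e}{|e|}+\frac{L_e^3}{r}\Big)+N^2\exp\{-cm^2\}\Big).$$

(ii) *If $G,G_0\subset[0,N-1]^2$, with $G$ $r$-regular and $G_0$ Borel, then*
$$N^2\overline R(G_0,\widehat F_w)\le C\Big(\operatorname{area}(G_0\Delta G)+\operatorname{len}(\partial G)\Big(\frac1m+\max_{|e|\le M}\frac{L_e^2}{r}\Big)+N^2\exp\{-cm^2\}\Big).$$

Two lower bounds complement this theorem. The first says that a weak or short coupling leaves noise along the boundary. The second says that a strong coupling along a lattice line does produce a facet. In both, $N$ exceeds an absolute constant.

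**Proposition 4.2.** *If $D\ge1$ and $\sum_{j\ge1}\overline w(jD)\le1/4$, then $\mathcal R(\widehat F_w)\ge p/(120\,DN)$.*

**Proposition 4.3.** *Let $s$ be an integer with $\sqrt N\le s\le N/4$, and suppose that*
$$\sum_{k\ge1}w(k,0)\min\{k,s\}>36\,s .$$
*Let $F$ be the set of pixels in the disc of radius $N/4$ centered at $(N/2,N/2)$. Then $|\widehat F_w\Delta F|\ge s^3/(4N)$ for every realization of the noise.*

## 5. Proofs

Put $\varepsilon=(1-2p)/4$ and $\eta_z=2\xi_z-1+3\varepsilon$, with $\xi_z=0$ outside $Q$. Then $|\eta_z|\le7/4$ and $\mathbf E\,\eta_z\le-\varepsilon$.

**Lemma 5.1.** *We have $\mathbf E\exp\{2\varepsilon\eta_z\}\le1$. If $W\ge0$ is the largest partial sum of the $\eta_z$ along a fixed sequence of distinct pixels, the empty sum included, then $\mathbf P\{W>t\}\le\exp\{-2\varepsilon t\}$.*

*Proof.* The variable $\eta_z$ ranges over an interval of length 2. By Hoeffding (1963), $\mathbf E\exp\{x\eta_z\}\le\exp\{-x\varepsilon+x^2/2\}$ for $x\ge0$. Take $x=2\varepsilon$ and apply the maximal inequality for nonnegative supermartingales. $\square$

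A linear form $\ell$ defines a translation invariant total order on $\mathbb Z^2$: we write $y\prec z$ if $(\ell(y),y_1,y_2)$ precedes $(\ell(z),z_1,z_2)$ lexicographically. Let $S$ be a square of pixels. A set $H\subset S$ is *upper* if $y\in H$, $z\in S$ and $y\prec z$ imply $z\in H$. An *inversion* of $B\subset S$ is a pair $y\in B$, $z\in S\setminus B$ with $y\prec z$.

**Lemma 5.2.** *For every $B\subset S$ there is an upper set $H$ with*
$$|B\Delta H|\le4\sum_{\text{inversions }(y,z)}\frac1{\gcd(y-z)} .$$

*Proof.* The lattice points of a segment $[y,z]$ with ends in $S$ belong to $S$ and lie between $y$ and $z$ in the order. Hence $\gcd(y-z)$ is at most the difference of the ranks of $y$ and $z$ in $S$.

Let $H$ be the upper set with $|H|=|B|$. Match $B\setminus H$ with $H\setminus B$ in pairs $(y_i,z_i)$. Each pair is an inversion. If its ranks differ by $n$, each of the $n-1$ intermediate pixels $x$ gives a further inversion, either $(x,z_i)$ or $(y_i,x)$. These $n$ inversions have weight at least $1/n$ each. An inversion arises from at most two indices $i$, one for each of its pixels. There are $|B\Delta H|/2$ indices, and the lemma follows. $\square$

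A *calibration* is an antisymmetric function $\sigma:\mathbb Z^2\times\mathbb Z^2\to[-1,1]$. Define its divergence, and the excess of a finite set $B$, by
$$\kappa_y=\sum_zw(y-z)\,\sigma(y,z),\qquad \mathcal E(B)=\sum_{y\in B,\ z\notin B}w(y-z)\big(1-\sigma(y,z)\big).$$
All terms of $\mathcal E(B)$ are nonnegative, and antisymmetry gives
$$P_w(B)=\sum_{y\in B}\kappa_y+\mathcal E(B).\tag{5.1}$$
Partition $\mathbb Z^2$ into square cells $J$ of $h\times h$ pixels, $h=\lfloor m/5\rfloor$. Let $J^*$ be the union of $J$ and its eight neighbors. Its diameter is at most $m$.

**Lemma 5.3.** *Let $m\ge5$ and $w\ge w_m$. Suppose that*

(a) *$|\kappa_y|\le\varepsilon$ for all $y$;*

(b) *for each cell $J$ there is a linear form such that $\sigma(y,z)\le1/2$ whenever $y,z\in J^*$ and $y\prec z$.*

*Let $A\subset Q$, and let $b$ be the number of cells for which $J^*$ meets both $A$ and its complement. Then for every image $F$,*
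$$\mathbf E\,|\widehat F_w\Delta F|\le C\big(|A\Delta F|+\mathcal E(A)+b+N^2\exp\{-cm^2\}\big).$$

*Proof.* Write $B=\widehat F_w$ and $U=B\Delta A$. We have
$$|B\Delta Y|-|A\Delta Y|\ge\sum_{y\in U}(1-2\xi_y)-2|A\Delta F|.$$
Compare $B$ with $A$ in (2.1), and use (5.1), (a) and $1-2\xi_y-\varepsilon=2\varepsilon-\eta_y$. This gives
$$\varepsilon|U|\le2|A\Delta F|+\mathcal E(A)+\Big[\sum_{y\in U}\eta_y-\varepsilon|U|-\mathcal E(B)\Big].\tag{5.2}$$
Let $\mathcal E_J$ be the part of $\mathcal E(B)$ coming from pairs inside $J^*$. Each pixel lies in nine of the sets $J^*$. So the bracket is at most the sum, over the cells meeting $Q$, of
$$\sum_{y\in U\cap J}\eta_y-\frac\varepsilon9|U\cap J^*|-\frac19\mathcal E_J .\tag{5.3}$$
By (b) and Lemma 5.2 there is an upper set $H\subset J^*$ with
$$\tfrac19\mathcal E_J\ge\tfrac\beta{72}\,|(B\cap J^*)\Delta H|=2\,|(B\cap J^*)\Delta H|.$$
Changing one pixel of $B$ changes the sum of the first two terms of (5.3) by less than 2. Hence (5.3) is at most
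$$X_J=\max_{H\text{ upper}}\Big(\sum_{y\in(H\Delta A)\cap J}\eta_y-\frac\varepsilon9\,|(H\Delta A)\cap J^*|\Big).$$

The set $(H\Delta A)\cap J$ consists of an initial segment of $J\setminus A$ in decreasing order and an initial segment of $J\cap A$ in increasing order. The order is not random, so Lemma 5.1 gives $\mathbf E\,X_J\le1/\varepsilon$. We use this for the $b$ cells in the statement.

For the other cells, $A\cap J^*$ is empty or equal to $J^*$, and only one of the two segments occurs. If $H\Delta A$ contains a pixel $y\in J$, it contains one of $y\pm v$ for every $v\in[-h,h]^2\cap\mathbb Z^2$. It then contains at least $2h^2$ pixels of $J^*$. Thus $X_J\le(W-2\varepsilon h^2/9)_+$ with $W$ as in Lemma 5.1, and $\mathbf E\,X_J\le C\exp\{-cm^2\}$. Take expectations in (5.2) and use $|B\Delta F|\le|U|+|A\Delta F|$. $\square$

*Proof of Theorem 4.1.* We construct a calibration for $A=G\cap\mathbb Z^2$.

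Let $u$ be the signed distance to $\partial G$, positive inside, and let $T=\{|u|\le r/2\}$. We use the following standard properties of sets of positive reach (see Federer 1959). Each $x\in T$ has a unique nearest boundary point $\pi(x)$, and $\nu(x)=\nabla u(x)$ is the inner unit normal at $\pi(x)$. The field $\nu$ is $(2/r)$-Lipschitz along segments in $T$. Moreover, the two tangent discs give
$$|\nu(x')\cdot(x-x')|\le|x-x'|^2/(2r),\qquad x,x'\in\partial G.\tag{5.4}$$

*Step 1: the calibration.* Put $K=6/\varepsilon$ and $\rho_e=KL_e$. Call $v=ke$, $k\ge1$, *soft* if $|v|\le\rho_e$, and *hard* otherwise. Take $c_0\le1/(100K)$. By (4.2), if $e$ has a soft multiple, then
$$|e|\le M,\qquad \rho_e\le r/(100M|e|).\tag{5.5}$$
If $|e|\le m$, then $L_e\ge\beta m/2$ and hence $\rho_e\ge2m$. In particular all vectors of length at most $m$ are soft, and $m\le r/100$.

For soft $e$, let $Z_e=\{x\in T:\nu(x)\cdot e=0\}$ and
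$$\psi_e(x)=\operatorname{sign}(\nu(x)\cdot e)\,\min\{1,\operatorname{dist}(x,Z_e)/\rho_e\},\qquad x\in T.$$
The sign can change only on $Z_e$, so $\psi_e$ is $(1/\rho_e)$-Lipschitz along segments in $T$. Also $\psi_{-e}=-\psi_e$.

Let $\chi:\mathbb R^2\to[0,1]$ be $(8/r)$-Lipschitz, equal to 1 on $\{|u|\le r/8\}$ and to 0 on $\{|u|\ge r/4\}$. For $y-z=v=ke$, $k\ge1$, with midpoint $x=(y+z)/2$, define
$$\sigma(y,z)=\begin{cases}\chi(x)\,q(y,z),&|v|\le r/8,\\ \mathbf 1_A(y)-\mathbf 1_A(z),&|v|>r/8,\end{cases}\qquad 
q(y,z)=\begin{cases}\psi_e(x),&v\text{ soft},\\ \operatorname{sign}(u(y)-u(z)),&v\text{ hard}.\end{cases}$$
Here $\operatorname{sign}0=0$, and the product is zero where $\chi(x)=0$.

We shall use the following separation property.

(S) *A point $x$ with $|u(x)|\le5r/16$ is within distance $2\rho_e$ of $Z_e$ for at most one soft pair $\pm e$.*

Indeed, such an $e$ satisfies $|\nu(x)\cdot e|\le4\rho_e|e|/r\le1/(25M)$ by (5.5). Two such vectors $e,e'$ have $|\det(e,e')|\le2/25$, so they are parallel.

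*Step 2: condition* (b). If $\chi$ vanishes on the convex hull of $J^*$, any linear form will do. Otherwise choose $x_0$ in the hull with $\chi(x_0)>0$, and let $\ell(v)=\nu(x_0)\cdot v$. The hull lies in $T$. If $y\prec z$ in $J^*$ and $y-z=ke$ with $k\ge1$, then $\psi_e(x_0)\le0$. Therefore $\sigma(y,z)\le m/\rho_e\le1/2$.

*Step 3: condition* (a). Since $\overline w$ is nonincreasing, (4.1) implies
$$\sum_{t=1,2,4,\dots}t^2\,\overline w(t/2)\min\{1,t/r\}\le Cc_0,\qquad \sum_vw(v)\min\{1,|v|/r\}\le Cc_0,\tag{5.6}$$
with an absolute constant $C$. So the vectors longer than $r/8$ contribute at most $Cc_0$ to $|\kappa_y|$. If $|u(y)|>5r/16$, there is no other contribution.

Otherwise the disc of radius $r/8$ about $y$ lies in $T$. Replacing $\chi(x)$ by $\chi(y)$ costs at most $Cc_0$ by (5.6). It remains to bound
$$\frac12\sum_{0<|v|\le r/8}w(v)\,\big|q(y,y-v)+q(y,y+v)\big|.\tag{5.7}$$

For soft $v=ke$, the modulus in (5.7) equals $|\psi_e(y-v/2)-\psi_e(y+v/2)|\le|v|/\rho_e$. It vanishes unless $\operatorname{dist}(y,Z_e)\le2\rho_e$. By (S), the soft vectors contribute at most $L_e/\rho_e=1/K$ in total.

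For hard $v$, Taylor's formula shows that the two signs cancel unless $|\nu(y)\cdot v|\le|v|^2/r$. If $t/2<|v|\le t$, with $t$ a power of two, such a vector belongs to
$$\Pi_t=\{v\in\mathbb Z^2:\ |v|\le t,\ |\nu(y)\cdot v|\le t^2/r\}.$$
These sets are nested, so those which are collinear all lie in one line $\mathbb Ze$. The hard vectors on that line contribute at most
$$2\sum_{k\ge1:\ |ke|>\rho_e}w(ke)\le2/K.$$
If $\Pi_t$ is not collinear, Pick's formula bounds $|\Pi_t|$ by six times the area of its convex hull, and hence by $24t^3/r$. By (5.6), these values of $t\le r/4$ contribute at most $Cc_0$.

Altogether $|\kappa_y|\le3/K+Cc_0\le\varepsilon$ if $c_0$ is small enough.

*Step 4: the excess of $A$.* Let $y\in A$, $z\notin A$ and $y-z=v=ke$, $k\ge1$. Then $u(y)\ge0>u(z)$, and the segment $[z,y]$ meets $\partial G$. If $|v|\le r/8$, then $\chi=1$ at its midpoint. So $\sigma(y,z)=1$ unless $v$ is soft.

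Suppose that $v$ is soft and that the midpoint is at distance at least $\rho_e$ from $Z_e$. Then $\nu\cdot e$ has constant sign on the segment. This sign is positive because $u(y)>u(z)$, and again $\sigma(y,z)=1$. Thus a pair contributes to $\mathcal E(A)$ only if $v$ is soft and $[z,y]$ meets
$$\Gamma_e=\{x\in\partial G:\ \operatorname{dist}(x,Z_e)\le2\rho_e\}.$$
Its contribution is at most $2w(v)$.

Let $G$ be convex. For $x\in\Gamma_e$ choose $x'\in Z_e$ with $|x-x'|\le2\rho_e$. Then $|x-\pi(x')|\le4\rho_e$, and the tangent at $\pi(x')$ is parallel to $e$. By (5.4), $\Gamma_e$ lies within $8\rho_e^2/r$ of the two supporting lines parallel to $e$. Lattice lines parallel to $e$ have spacing $1/|e|$, so at most $C(1+|e|\rho_e^2/r)$ of them meet $\Gamma_e$. On each of these lines $A$ is an interval, and the pairs which it separates have total weight at most $\sum_k2k\,w(ke)=2L_e/|e|$. Hence
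$$\mathcal E(A)\le C\sum_{|e|\le M}\big(L_e/|e|+L_e^3/r\big).\tag{5.8}$$

For a general $G$, apply the construction to $G+\tau$. The average over $\tau$ of the number of pixels $z$ for which $[z,z+v]$ meets $\Gamma_e+\tau$ is the area of $\Gamma_e+[-v,0]$. This area is at most
$$\int_{\Gamma_e}|\nu\cdot v|\,ds\le4|v|\,\rho_e\operatorname{len}(\Gamma_e)/r .$$
By (S), the sets $\Gamma_e$ are disjoint for nonparallel soft $e$. Therefore
$$\int_{[0,1)^2}\mathcal E\big((G+\tau)\cap\mathbb Z^2\big)\,d\tau\le C\operatorname{len}(\partial G)\max_{|e|\le M}L_e^2/r.\tag{5.9}$$

Finally, every component of $\partial G$ has length at least $2\pi r\ge m$. So $b\le C\operatorname{len}(\partial G)/m$ in Lemma 5.3. Part (i) follows from that lemma, (5.8) and $\operatorname{len}(\partial G)\le4N$. Part (ii) follows from the lemma and (5.9), since the average of $|A\Delta F|$ over $\tau$ is $\operatorname{area}(G\Delta G_0)$. $\square$

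*Proof of Proposition 4.2.* Let $p_z\equiv p$, $n=(1,\sqrt2)/\sqrt3$ and $t=1/(20D)$. For $v\in\mathbb Z^2\setminus\{0\}$ we have $|v_1^2-2v_2^2|\ge1$, and so $|n\cdot v|\ge1/(3|v|)$. It follows that the pixels of a strip of width $2t$ orthogonal to $n$ have projections on its axis at least $2D$ apart. Consequently, for any pixel $y$,
$${\sum_z}'\,w(y-z)\le2\sum_{j\ge1}\overline w(jD)\le\frac12,\tag{5.10}$$
where the sum is over all pixels of the strip except one whose projection is nearest to that of $y$.

Let $G$ be the closed $(N/10)$-neighborhood of a segment of length $N/2$, orthogonal to $n$ and centered near $(N/2,N/2)$. Then $F=G\cap\mathbb Z^2\in\mathcal K_a$. Let $U$ be the set of pixels in the $(N/2)\times t$ rectangle which lies inside $G$ along one of its straight sides. By averaging over translations in $[0,1)^2$, we may assume that $|U|\ge Nt/2$.

Write $B=\widehat F_w$, and let $z\in U$. If $|n\cdot v|>t$, one of $z\pm v$ lies outside $G$. So (5.10) gives
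$$\sum_vw(v)\big(2\cdot\mathbf 1_F(z+v)-1\big)\le\frac12 .$$
Suppose that $\xi_z=1$ and $z\in B$. Deleting $z$ from $B$ lowers the first term of (2.1) by one. By minimality,
$$1\le\sum_vw(v)\big(2\cdot\mathbf 1_B(z+v)-1\big)\le\frac12+2\sum_{y\in B\setminus F}w(y-z).$$
Thus in all cases
$$\xi_z\le\mathbf 1_{F\setminus B}(z)+\sum_{y\in B\setminus F}\min\{1,4w(y-z)\}.$$
Sum over $z\in U$ and apply (5.10) to get $\sum_{z\in U}\xi_z\le3|B\Delta F|$. Hence $\mathbf E\,|B\Delta F|\ge pN/(120D)$. $\square$

*Proof of Proposition 4.3.* Put $h=\lceil s^2/N\rceil$, so that $h\le2s^2/N\le N/8$. The horizontal chord at depth $d\le N/4$ below the top of the disc has length between $\sqrt{Nd}$ and $\sqrt{2Nd}$. Let $V$ be the open half-plane above the level of depth $2h$. Then $|F\cap V|\le8hs$, and each of the $h$ rows with depth in $[h,2h)$ contains $s$ consecutive pixels of $F$.

Write $B=\widehat F_w$, and suppose that $|B\Delta F|\le hs/4$. Then $|B\cap V|\le9hs$. Moreover, in at least $h/2$ of these rows, $B$ contains at least half of the $s$ consecutive pixels. A residue class modulo $k$ contains at most $2s/\min\{k,s\}$ of those pixels. So in each such row $B$ meets at least $\min\{k,s\}/4$ classes. Every class which is met contributes at least two pairs with difference $\pm(k,0)$ to $P_w(B)$. The horizontal pairs in $V$ therefore contribute at least
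$$\frac h4\sum_{k\ge1}w(k,0)\min\{k,s\}>9hs .$$

Replace $B$ by $B\setminus V$. This removes the contribution just estimated and leaves the other horizontal pairs unchanged. For nonhorizontal $v$, the set $V$ meets each progression $z+\mathbb Zv$ in a half-line. Deleting a half-line does not increase the number of runs of black pixels, so the contribution of $\pm v$ does not increase. The first term of (2.1) increases by at most $|B\cap V|\le9hs$. This contradicts minimality. Hence $|B\Delta F|>hs/4\ge s^3/(4N)$. $\square$

*Proof of Theorems 2.2 and 2.3.* For $w=w_m$ we have $L_e\le\beta m$ if $|e|\le m$, and $L_e=0$ otherwise. So (4.1) and (4.2) hold with $M=m$ as soon as
$$\beta m^3\le c_0r.\tag{5.11}$$
Choose $c_1$ so that $N^2\exp\{-cm^2\}\le1$ for $m\ge c_1\sqrt{\log N}$.

For $r=aN$ and small $c_2$, Theorem 4.1(i) bounds the expected number of errors by $C(N/m+m^2)\le CN/m$. This proves Theorem 2.2(i). Part (ii) is Proposition 4.2 with $D=2m$.

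Now let $G_0\in\mathcal H_\gamma$ be defined by $g$. Let $g_\delta$ be the convolution of $g$ with a smooth even mollifier at scale $\delta=m/N$. On $[\delta,1-\delta]^2$ we have
$$|g-g_\delta|\le C\delta^\gamma,\qquad|\nabla g-\nabla g_\delta|\le C\delta^{\gamma-1},\qquad\|D^2g_\delta\|\le C\delta^{\gamma-2}.$$
Put $G=\{x:g_\delta(x/N)\ge0\}$. For large $N$ it lies in $[0,N-1]^2$, and $|\nabla g_\delta|\ge1/(2\Lambda)$ on $\{g_\delta=0\}$. By Taylor's formula, $G$ is $r$-regular with
$$r=cN\delta^{2-\gamma}\ge c\,c_2^{-\gamma-1}m^3 .$$
Thus (5.11) holds for small $c_2$. The gradients of $g$ and $g_\delta$ have a common modulus of continuity. The implicit function theorem, applied in boundedly many squares of fixed size, therefore gives
$$\operatorname{len}(\partial G)\le CN,\qquad \operatorname{area}(G\Delta G_0)\le CN^2\delta^\gamma\le CN/m.$$
Theorem 4.1(ii) yields the upper bound of Theorem 2.3.

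It remains to prove the two minimax lower bounds. Let $p_z\equiv p$ and $m=N^{(\gamma-1)/(\gamma+1)}$, so that $m^3\le N$. For a uniformly distributed unit vector $n$ we have $\mathbf P\{|n\cdot v|\le t\}\le t/|v|$. Hence there is an absolute constant $k_0$ such that, for at least half of all directions $n$,
$$\big|\{v\in\mathbb Z^2:\ |v|\le2m,\ |n\cdot v|\le4/m\}\big|\le k_0.\tag{5.12}$$
On the circle of radius $N/4$ about $o=(N/2,N/2)$ choose at least $cN/m$ points $x_j$, at mutual distances at least $3m$, whose outer normals $n_j$ satisfy (5.12).

Let $0\le\varphi\le1$ be smooth, supported in the unit disc, and equal to 1 on the disc of radius $1/2$. For $\omega_j\in\{0,1\}$ and a small absolute constant $d>0$, put
$$G_\omega=\Big\{x:\ |x-o|^2\le\frac{N^2}{16}+\frac{dN}{m}\sum_j\omega_j\,\varphi\Big(\frac{x-x_j}{m}\Big)\Big\}.$$
After rescaling to the unit square, the defining function differs from $1/16-|x-(\tfrac12,\tfrac12)|^2$ by at most $Cd$ in $C^\gamma$. So $G_\omega\in\mathcal H_\gamma$. For $\gamma=2$ this function is concave and $G_\omega$ is $(N/5)$-regular, so all the images $(G_\omega+\tau)\cap\mathbb Z^2$ belong to $\mathcal K_a$.

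Switching $\omega_j$ from 0 to 1 adds a region $D_j$ of area at least $c$. Its points satisfy $|x-x_j|\le m$ and
$$-2m^2/N\le n_j\cdot(x-x_j)\le2d/m .$$
By (5.12), every translate of $D_j$ contains at most $k_0$ pixels. Fix $\tau$ and the other coordinates of $\omega$. The two laws of $Y$ then have a common part of mass at least $(2p)^{k_0}$. So for uniform $\omega$, any estimator errs at each pixel of $D_j+\tau$ with probability at least $(2p)^{k_0}/2$. Averaging over $\tau$ gives at least $c\sum_j\operatorname{area}(D_j)\ge cN/m$ expected errors. This is the lower bound of Theorem 2.3. For $\gamma=2$ it also proves Theorem 2.2(iii). $\square$

*Proof of Corollary 2.4.* Fix $i$. The modified data follow our model with $p$ replaced by $p/2+1/4<1/2$. So Theorems 2.2 and 2.3 apply to the candidates.

Let $S_m$ be the set of errors on $Q_i$ of the candidate with range $m$. The selected range $\widehat m$ minimizes $\sum_{z\in S_m}(1-2\xi_z)$. Hence for every $m$,
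$$3\varepsilon\,|S_{\widehat m}|\le|S_m|+\max_{m'}\sum_{z\in S_{m'}}\eta_z .$$
Given the split and the modified data, the sets $S_{m'}$ are fixed and the noise on $Q_i$ keeps its law. There are at most $\log_2N$ candidates. By Lemma 5.1 and Jensen's inequality, the maximum has expectation at most $(2\varepsilon)^{-1}\log\log_2N$. Take for $m$ the largest power of two allowed in the relevant theorem, and add the bounds for $i=1,2$. $\square$

*Proof of Theorem 3.1.* For the upper bound take $r=aN$, $m=c_3N^\theta$ and $\lambda=\beta m^{2+\alpha}$. Then $w\ge w_m$. The integral in (4.1) is at most $Cm^{2+\alpha}N^{-\alpha}$, which is below $c_0$ for small $c_3\le1$. Also
$$L_e\le Cm^{2+\alpha}|e|^{-1-\alpha}.$$
Since $m^{7+3\alpha}\le N^2$, we have $m^{3+\alpha}=o(N)$. So (4.2) holds with $M$ a large constant multiple of $m$. Theorem 4.1(i) bounds the expected number of errors by
$$C\big(N/m+m^{2+\alpha}+m^{6+3\alpha}/N\big)\le CN^{1-\theta}.$$

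For the lower bound put $s=\lfloor N^{(2+\alpha)\theta}\rfloor$, and let $C_1\ge36$ be a large constant. There are three cases.

If $\lambda\le C_1s$, Proposition 4.2 applies with $D=CN^\theta$.

If $\lambda>C_1s$ and $\theta=2/(7+3\alpha)$, then $\sqrt N\le s\le N/4$ and $w(1,0)>36s$. Proposition 4.3 gives at least $s^3/(4N)\ge cN^{1-\theta}$ errors.

If $\lambda>C_1s$ and $\theta=\alpha/(2+\alpha)$, every nonempty $B\subset Q$ satisfies
$$P_w(B)\ge|B|\sum_{|v|>2N}w(v)\ge c\lambda N^{-\alpha}|B|>|B|.$$
Then $\widehat F_w$ is empty, and the maximal risk is bounded away from zero. $\square$

*Proof of Theorem 3.2.* Take $\lambda=\beta$, $m=\lfloor N^{2/7}\rfloor$, $M=2m$ and $r=aN$. Then $L_e\le2\beta m^2/|e|$, and $L_e=0$ for $|e|>M$. Conditions (4.1) and (4.2) hold because $m^3=o(N)$. Theorem 4.1(i) bounds the expected number of errors by
$$C\big(N/m+m^2\log m+m^6/N\big)\le CN^{5/7}.$$

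Conversely, let $\lambda$ and $m$ be arbitrary. We have $\sum_j\overline w(jD)\le\lambda\lfloor\sqrt2\,m/D\rfloor$. If $m\min\{1,\lambda\}\le10N^{2/7}$, Proposition 4.2 applies with $D=60N^{2/7}$. Otherwise both $m$ and $\lambda m$ exceed $10N^{2/7}$. For $s=\lfloor N^{4/7}\rfloor$ we then have
$$\sum_{k\ge1}w(k,0)\min\{k,s\}\ge\tfrac12\lambda m\min\{m,s\}>36s,$$
and Proposition 4.3 gives at least $cN^{5/7}$ errors. $\square$
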